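# A Direct Proof that Inference in Credal Networks is NP^PP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper presents a short proof that inference with the strong extension of a credal network is $\mathrm{NP}^{\mathrm{PP}}$-complete. Previous arguments inherit hardness from E-MAJSAT, and hence from Torán's theorem on counting oracles; the proof given here starts from the definition of the class. Each guess about an oracle query is turned into a coin that is fair exactly when the guess is right. Tossing every coin twice, and using $\beta(1-\beta)\le 1/4$, checks all guesses with a single upper probability. The same coin, tossed once, gives membership.

## 1 INTRODUCTION

This paper examines the complexity of computing probability bounds in credal networks, that is, in Bayesian networks whose probability tables are only known to lie in given sets.

Cozman, de Campos, Ide and Rocha stated that this problem is $\mathrm{NP}^{\mathrm{PP}}$-complete, and sketched a proof [2, Theorem 2]. Detailed reductions appeared later [3, 9]. All of these arguments start from the problem E-MAJSAT, which is already a credal inference in all but notation. The real difficulty lies in the completeness of E-MAJSAT: an oracle machine asks many questions, each depending on previous answers, while an inference compares one probability with one number.

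We show that this difficulty can be handled in a few lines. A coin with bias $\beta$ shows heads and then tails with probability $\beta(1-\beta)$, and this is largest when the coin is fair. So if each claim about the oracle controls a coin, and correct claims give fair coins, then the maximization that defines an upper probability does the checking by itself.

Section 2 fixes definitions and states the theorem. Section 3 reviews existing arguments, and indicates which of their ideas are kept and which steps are removed. Section 4 contains the proof, and Section 5 closes the paper.

## 2 CREDAL NETWORKS AND COUNTING ORACLES

A *credal network* consists of a directed acyclic graph over finite-valued variables $X_1,\dots,X_n$ and, for each $i$, a nonempty polytope $K_i$ of conditional probability tables $p_i(X_i|\mathrm{pa}(X_i))$. Its *strong extension* is the convex hull of the distributions

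$$P(\mathbf{x})=\prod_{i=1}^n p_i(x_i|\mathrm{pa}(x_i)),\qquad p_i\in K_i. \tag{1}$$

Call Expression (1) a *vertex product* if each $p_i$ is a vertex of $K_i$. A root is *vacuous* if all distributions are allowed for it.

Tables are represented explicitly and all numbers are rational. Each $K_i$ is given by a list of vertices or by linear inequalities, either for one configuration of parents at a time (*separate* specification) or for the whole table (*extensive* specification).[^1]

Take events $A$ and $E$, given as Boolean combinations of assignments to variables. The *upper probability* $\overline P(A|E)$ is the supremum of $P(A|E)$ over the distributions in the strong extension with $P(E)>0$. *Inference* is the problem of deciding whether $\overline P(A|E)>\gamma$, for a given rational $\gamma\in[0,1]$. The answer is negative if $P(E)$ is always zero.

A language $O$ is in PP if there is a polynomial-time predicate $R$ and a polynomial $b$ such that $z\in O$ exactly when $R(z,r)=1$ for more than half of the strings $r\in\{0,1\}^{b(|z|)}$ [7]. We let $R$ ignore surplus bits of $r$, so that longer strings give the same fraction. The class $\mathrm{NP}^{\mathrm{PP}}$ contains the languages accepted by nondeterministic polynomial-time machines with an oracle in PP.

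**Theorem 1** *Inference is $\mathrm{NP}^{\mathrm{PP}}$-complete under polynomial-time many-one reductions. Hardness holds even without evidence, for Boolean networks with at most two parents per node whose only imprecise nodes are vacuous roots.*

The proof uses two textbook facts, neither of which concerns counting or oracles.

**Circuits.** Given an input length, one can build, in time polynomial in that length, a circuit of AND, OR and NOT gates with fan-in at most two that computes a fixed polynomial-time predicate on inputs of that length [1, Chapter 6].

**Vertices.** The vertices of a polytope given by rational linear inequalities have bit length polynomial in the size of the system. This is Cramer's rule.

[^1]: The statement in [2] does not fix an input format. Finitely many vertices are presupposed by the Cano-Cano-Moral transform used there, and are assumed explicitly in [9]. Our format includes that case, and also linear constraints such as qualitative influences. If nonlinear constraints are admitted as well, hardness persists, but extreme points may be irrational and we make no claim about membership.

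## 3 EXISTING ARGUMENTS

The known proofs of hardness have three stages.

The first stage is Torán's theorem that $\mathrm{NP}^{\mathrm{PP}}$ machines can be reduced to a guess followed by a single PP test [13]. The most elementary proof we know is due to Monniaux [10], and it is the work closest to ours. It guesses the number $c_i$ of accepting strings behind each oracle query. It then builds, recursively, a formula whose model count has the true counts as digits, so that many equality tests become one. A second construction turns this equality into an inequality, using the parabola $X(2^n-X+2\Delta)$; there are two cases, depending on whether the target count lies above or below $2^{n-1}$. Finally, as the resulting threshold depends on the guess, the PP-completeness of threshold counting is invoked. An algebraic alternative is to test whether the sum of squared errors vanishes, after establishing the closure properties of gap functions [6].

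The second stage, by Littman, Goldsmith and Mundhenk [8], adds a construction in the style of Cook's theorem. It yields the completeness of E-MAJSAT: given a formula, can some of its variables be set so that most assignments to the others satisfy it?

The third stage draws the formula as a network, following Park and Darwiche [11]. The original sketch passes through the MAP problem and the Cano-Cano-Moral transform [2]; later versions use vacuous roots directly [3, 9]. Membership is a separate matter, obtained by appeal to the fact that Bayesian network inference is in PP.

We keep three ideas from this literature: guessing the counts [10, 13], testing equality at the peak of a parabola [10] (a quadratic test of this kind is the classical way to place exact counting inside PP, an inclusion due to Simon [12]), and drawing gates as nodes below vacuous roots [3, 9, 11]. The coin we use is a form of the usual device that moves a threshold to $1/2$; see [4, 5] for related arguments in Bayesian networks. Tossing a coin twice and looking for heads followed by tails goes back to von Neumann [14], who used it to remove bias.

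What changes is that each comparison is *centered first*, so that its parabola peaks at $1/4$ whatever the query and whatever the guess. Tests with a common, known maximum can simply be multiplied, and independent tosses perform the multiplication. The packing of counts into digits, the case distinction and the variable threshold all disappear, and no intermediate complete problem is needed. The last step of our reduction is the usual third stage; the saving is in the first two stages, and in having one construction serve both hardness and membership.

## 4 INFERENCES AND COIN TOSSES

We start with two standard observations.

**Lemma 1** *Whenever $\overline P(A|E)$ is defined, it is attained by a vertex product.*

*Proof.* Write each table in Expression (1) as a convex combination of vertices and multiply out. Thus every $P$ in the strong extension is a mixture $\sum_v\lambda_vP_v$ of the finitely many vertex products. If $P(E)>0$, then $P(A|E)$ is the average of the values $P_v(A|E)$ for $P_v(E)>0$, with weights $\lambda_vP_v(E)/P(E)$. QED

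Now take an integer-valued function $f$ on $\{0,1\}^k$ with $|f|\le2^\ell$. The *coin of $f$* is tossed with $k+\ell+1$ fair bits: draw $r\in\{0,1\}^k$ and an integer $u\in[-2^\ell,2^\ell)$, uniformly and independently, and announce heads if $u<f(r)$.

**Lemma 2** *The coin of $f$ shows heads with probability $1/2+\mathbb E[f]/2^{\ell+1}$, where $\mathbb E[f]$ is the average value of $f$.*

*Proof.* Exactly $2^\ell+f(r)$ of the $2^{\ell+1}$ values of $u$ are smaller than $f(r)$. Average over $r$. QED

### 4.1 HARDNESS: TWO TOSSES PER QUERY

Let $L$ be accepted by a nondeterministic polynomial-time machine $M$ with oracle $O\in\mathrm{PP}$, and let $R$ be the predicate for $O$. We clock $M$, so that its time bound holds whatever answers it receives. Fix an input $s$. Take $m\ge1$, polynomial in $|s|$, that bounds the running time of $M$ and also bounds $b(|z|)$ for every $z$ no longer than this running time. For such $z$, write

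$$N(z)=\#\{r\in\{0,1\}^m: R(z,r)=1\},$$

so that $z\in O$ exactly when $N(z)>2^{m-1}$.

**Guesses.** A *guess* $w$ consists of $m$ bits $y$ and of integers $c_1,\dots,c_m$, each written with $m+1$ bits. It determines a run of $M$ on $s$ that needs no oracle: take the nondeterministic choices from $y$, and answer the $i$th query "yes" exactly when $c_i>2^{m-1}$. Let $z_1,\dots,z_m$ be the queries in this run, padded with empty strings if there are fewer than $m$. Call $w$ *honest* if $c_i=N(z_i)$ for all $i$.

Then $s\in L$ if and only if some honest guess has an accepting run. Indeed, an honest guess answers every query correctly. Conversely, the choices and the true counts of an accepting computation form an honest guess whose run reproduces that computation.

**The test.** For each $i$, take the coin of

$$f_i(r)=2^mR(z_i,r)-c_i,\qquad r\in\{0,1\}^m,$$

with $\ell=m+1$. As $\mathbb E[f_i]=N(z_i)-c_i$, Lemma 2 shows that this coin has bias

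$$\beta_i=\frac12+\frac{N(z_i)-c_i}{2^{m+2}}.$$

Toss each coin twice, independently. Say that $w$ *passes* if its run accepts and every coin shows heads and then tails. The probability $\pi(w)$ of passing is zero if the run rejects, and otherwise

$$\pi(w)=\prod_{i=1}^m\beta_i(1-\beta_i)=\prod_{i=1}^m\left(\frac14-\Big(\frac{N(z_i)-c_i}{2^{m+2}}\Big)^2\right). \tag{2}$$

Each factor lies in $[0,1/4]$, and equals $1/4$ exactly when $c_i=N(z_i)$. Therefore

$$s\in L\iff\max_w\pi(w)\ge4^{-m}. \tag{3}$$

**The network.** The tosses use a string $\rho$ of $t=4m(m+1)$ fair bits. Whether $w$ passes is a polynomial-time predicate of $(s,w,\rho)$: it takes one run of $M$ and $2m$ evaluations of $R$. Build its circuit and read it as a credal network. The bits of $s$ are constant roots, the bits of $w$ are vacuous roots, the bits of $\rho$ are uniform roots, and each gate has its truth table as its only probability table. Let $Q$ be the output node.

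A vertex product is just a choice of $w$, and it gives $\{Q=1\}$ probability $\pi(w)$. By Lemma 1, $\overline P(Q=1)=\max_w\pi(w)$. Both this number and $4^{-m}$ are multiples of $2^{-t}$, so Expression (3) becomes

$$s\in L\iff\overline P(Q=1)>4^{-m}-2^{-t}.$$

The network and the threshold are produced in polynomial time, and the network has the form stated in Theorem 1. QED

### 4.2 MEMBERSHIP: ONE TOSS

Guess a table $p_i\in K_i$ for each node. Where vertices are listed, pick one; where inequalities are given, guess rational entries of polynomial length and check the inequalities. Every vertex product can be guessed in this way. Let $P$ be the resulting distribution (1). By Lemma 1, the instance is positive if and only if, for some guess,

$$P(A\cap E)-\gamma P(E)>0. \tag{4}$$

Note that this inequality forces $P(E)>0$. It remains to show that Expression (4), with the tables as part of the input, is a PP question.

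Let $D$ be the product of the denominators of $\gamma$ and of all table entries; it has polynomial length. Give each configuration $\mathbf x$ one binary code, all codes of the same length $k$, by concatenating the indices of its values. Define

$$f(r)=D^{n+1}\,\big(I_A(\mathbf x)-\gamma\big)\,I_E(\mathbf x)\prod_{i=1}^np_i(x_i|\mathrm{pa}(x_i))$$

if $r$ is the code of $\mathbf x$, where $I_A$ and $I_E$ are indicator functions, and set $f(r)=0$ if $r$ is not a code. Then $f$ is integer-valued, computable in polynomial time, and bounded by $D^{n+1}$ in absolute value. Moreover,

$$\mathbb E[f]=2^{-k}D^{n+1}\big(P(A\cap E)-\gamma P(E)\big).$$

Take $\ell=\lceil\log_2D^{n+1}\rceil$. The coin of $f$ can be tossed in polynomial time, and by Lemma 2 it shows heads with probability greater than $1/2$ exactly when Expression (4) holds. So one PP query checks the guess, and Theorem 1 is proved. QED

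The other usual formulations of inference follow at once. For $\overline P(A|E)\ge\gamma$, hardness is Expression (3). For membership, ask the oracle about $\mathbb E[-f]>0$ and about $P(E)>0$ (the case $A=E$, $\gamma=0$ of Expression (4)), and accept on the answers "no" and "yes". Lower probabilities are covered by $\underline P(A|E)=1-\overline P(\neg A|E)$.

## 5 CONCLUSION

The two halves of the completeness theorem can be obtained from one coin. Tossed once, the coin reveals the sign of an exponentially long sum, and this places inference in $\mathrm{NP}^{\mathrm{PP}}$. Tossed twice, it reveals whether such a sum is zero, and this lets a credal network verify a whole sequence of adaptive oracle answers through Expression (2). The theorem itself and the restricted class of hard networks were known [2, 3, 9]. The contribution is a proof that requires no previous completeness result and no closure property of counting classes.
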